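# Median Estimation in Infinite-Armed Bandits: A Short Proof of a Sharper Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In an infinite-armed bandit, the arm means are drawn from an unknown distribution and observed through Gaussian noise. The central theorem of Wang, Baharav, Han, Jiao and Tse (2022) states that any online algorithm needs $\Omega(\varepsilon^{-5/2+\theta})$ samples, for every $\theta>0$, to estimate the median of this distribution to accuracy $\varepsilon$. We give a one-page proof of the stronger bound $\Omega(\varepsilon^{-3+\theta})$ under the same assumption. It uses two step densities, Bayes' rule and the Cauchy–Schwarz inequality, with no moment matching or thresholding. The exponent $3$ is optimal. We also show that the theorem becomes false if the density is assumed bounded, so the concentrated instances in our proof are unavoidable. An appendix gives short proofs of the rates for the mean, maximum and trimmed mean, and corrects the online rate for the last of these.

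## 1 Introduction

In the infinite-armed bandit problem (Berry et al., 1997), a learner repeatedly pulls either an arm it has seen before or a new arm whose mean is drawn from an unknown distribution $F$. Wang et al. (2022), henceforth [W], asked how many pulls are needed to estimate a functional of $F$, and how much is gained by choosing the pulls online.

Their main result is the online lower bound for the median:

> **[W, Theorem 3].** For any fixed $\theta>0$, online $(\varepsilon,0.1)$-PAC estimation of the median, over the distributions satisfying Assumption 1 below, requires $\Omega(\varepsilon^{-5/2+\theta})$ samples.

Their argument builds a perturbation with many vanishing moments and controls its Gaussian convolution by a Hermite expansion. It then separates the arms according to how often they are pulled.

We replace these steps with one observation. If two priors have a likelihood ratio close to $1$, then so do their posteriors, whatever has been observed. If the priors also live on a short interval, one more Gaussian observation reveals little of the remaining difference. Every pull therefore obeys the same information bound. For the median, the ratio is $1+O(\varepsilon)$ and the interval has length of order $\sqrt\varepsilon$, so a pull yields $O(\varepsilon^2\cdot\varepsilon)$ nats.

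This proves the theorem with exponent $3$ in place of $5/2$. It also shows that the table of rates in [W] needs correcting. Table 1 gives the corrected rates, all of which are proved here.

| Functional | Offline | Online | Online rate stated in [W] |
|---|---|---|---|
| Mean | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-2})$ | the same |
| Median | $\tilde\Theta(\varepsilon^{-3})$ | $\tilde\Theta(\varepsilon^{-3})$ | $\tilde\Theta(\varepsilon^{-2.5})$ |
| Maximum | $\tilde\Theta(\varepsilon^{-2-\beta})$ | $\tilde\Theta(\varepsilon^{-\max(\beta,2)})$ | the same |
| Trimmed mean | $\tilde\Theta(\varepsilon^{-3})$ | $\tilde\Theta(\varepsilon^{-2})$ | $\tilde\Theta(\varepsilon^{-2.5})$ |

*Table 1: Sample complexities. As in [W], a tilde hides logarithms and arbitrarily small powers of $\varepsilon$. The assumptions are in Section 2 and Appendix B.*

Section 2 formulates the problem, and Section 3 states upper bounds for the median. **Sections 4.1 and 4.2 contain the whole proof of the main theorem** and use nothing from Section 3 or the appendices. Section 4.3 shows that the bound is tight and compares the proof with the original one. Section 5 concludes.

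### 1.1 Related works

The closest earlier lower bound is that of Lee and Valiant (2021). They show that estimating the fraction of positive coins, among coins of bias $\frac12\pm\Delta$, takes $\Omega(\varepsilon^{-2}\Delta^{-2})$ adaptive flips when that fraction is constant. Our hard pair is a Gaussian version of theirs, with a thin uniform layer between the two clusters. Their proof reduces to algorithms that examine one coin at a time, as we do not need to. Bounds on the information in a stopped sample from one arm also appear in recent work on nested expectations (arXiv:2612.50848).

The inequality we apply at each pull is a strong data-processing inequality (Ahlswede and Gács, 1976; Ordentlich and Polyanskiy, 2020), and we prove the case we need. Pairing such inequalities with bounded likelihood ratios is an idea from distributed estimation (Zhang et al., 2013; Braverman et al., 2016).

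In computational finance, the same sampling model is called nested simulation. For tail probabilities under regularity assumptions, uniform sampling costs $O(\varepsilon^{-3})$ (Gordy and Juneja, 2010) and adaptive sampling costs $O(\varepsilon^{-5/2})$ (Broadie et al., 2011). Adaptive multilevel sampling costs $\tilde O(\varepsilon^{-2})$ (Giles and Haji-Ali, 2019), also for quantiles (Crépey et al., 2024). Our online algorithms for the median and trimmed mean follow Giles and Haji-Ali, with levels randomized as in Rhee and Glynn (2015). We claim no novelty for these methods.

## 2 Problem formulation

The arm means $X_1,X_2,\dots$ are i.i.d. with CDF $F$. A pull of arm $i$ returns $X_i$ plus independent $\mathcal N(0,1)$ noise.

An *online* algorithm $\pi$ uses its past observations and an independent random seed to choose each arm and to decide when to stop. After $M$ pulls it outputs $\hat G$. We write $p_{\pi,F}$ for the joint law of its seed and observations. An *offline* algorithm is the special case that pulls $n$ arms $m$ times each.

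An algorithm is $(\varepsilon,\delta)$-PAC for a functional $g$ over a class if $\mathbb P_F(|\hat G-g(F)|>\varepsilon)\le\delta$ for every $F$ in the class. The default is $\delta=0.1$. In asymptotic statements $\varepsilon$ is small, and $L=\log(1/\varepsilon)$.

The following is Assumption 2 of [W], with names given to its two windows.

**Assumption 1.** Let $\eta$ be the median of $F$. For constants $c_1,c_2>0$ and widths $v\le w$:

- $F'(x)\ge c_1$ for $|x-\eta|\le v$;
- $|F''(x)|\le c_2$ for $|x-\eta|\le w$.

Let $\mathcal F$ be the class of such distributions. In [W], $v$ is of order $\varepsilon$ and $w$ is of order $\sqrt\varepsilon$, up to the factors that a tilde hides. We keep $w$ as a parameter so that every such choice is covered. Our lower bound holds even for $v=w$, the smallest class. Our upper bounds take $v\ge\varepsilon$.

## 3 Offline and online algorithms

The two results of this section serve to show that the lower bound is tight. Their proofs are in Appendix A.

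### 3.1 Offline estimation

The first is essentially Proposition 2 of [W].

**Proposition 1.** *Suppose Assumption 1 holds with $w\ge2\varepsilon$. The median of the arm averages is PAC for some $n=O(\varepsilon^{-2})$ and $m=O(\varepsilon^{-1}+w^{-2}L)$.*

For $w$ of order $\sqrt\varepsilon$, this is $\tilde O(\varepsilon^{-3})$ samples.

### 3.2 Online estimation

An online algorithm can do better when few arms lie near the median.

**Theorem 1.** *Suppose that $F'\ge c_1$ on $[\eta-\varepsilon,\eta+\varepsilon]$ and that, for a known $B\ge1$,*
$$\mathbb P(|X-\eta|\le s)\le 2Bs\quad\text{for all }s>0. \tag{1}$$
*Then there is an online PAC algorithm for the median that uses $O(B^2\varepsilon^{-2}L^5)$ samples.*

Condition (1) holds if the density is at most $B$. It also holds throughout $\mathcal F$ with $B=1/(2w)+2c_2w$. Indeed, $F'\le1/(2w)$ somewhere in the window of radius $w$, so $F'\le B$ on the whole window. For $s>w$ the condition is trivial.

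## 4 Lower bounds via likelihood ratios

### 4.1 General lower bound

We use Le Cam's two-point method. The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) states that $P(A^c)+Q(A)\ge\frac12e^{-D_{\rm KL}(P\|Q)}$ for every event $A$. Suppose $|g(F_1)-g(F_2)|>2\varepsilon$, and let $A$ be the event that $\hat G$ is closer to $g(F_1)$ than to $g(F_2)$. Then every $(\varepsilon,\delta)$-PAC algorithm satisfies
$$D_{\rm KL}(p_{\pi,F_1}\|p_{\pi,F_2})\ge\log\frac1{4\delta}. \tag{2}$$
The next lemma bounds this divergence from above.

**Lemma 1.** *Let $F_1,F_2$ be supported on a common interval of length $D$, with $\lambda^{-1}\le dF_1/dF_2\le\lambda$. For every online algorithm,*
$$D_{\rm KL}(p_{\pi,F_1}\|p_{\pi,F_2})\le(\lambda^2-1)^2\,(e^{D^2}-1)\,\mathbb E_{F_1}[M].$$

*Proof.* Write $\varphi_x$ for the $\mathcal N(x,1)$ density. Condition on the seed and on the observations made before some pull. These determine the arms $a_1,a_2,\dots$ chosen so far and the arm to be pulled next.

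The likelihood $\prod_t\varphi_{x_{a_t}}(y_t)$ of the observations factors over arms. So under $F_i$, the mean of the next arm has posterior $\mu_i(dx)\propto\ell(x)F_i(dx)$, where $\ell$ is that arm's factor and does not depend on $i$. The two normalizing constants are within a factor $\lambda$ of each other. Hence $r=d\mu_1/d\mu_2$ lies in $[\lambda^{-2},\lambda^2]$, and
$$|r-1|\le\lambda^2-1 .$$

The next observation has density $q_i=\int\varphi_x\,\mu_i(dx)$. Let $X,X'$ be independent with law $\mu_2$. Since $\mathbb E[r(X)-1]=0$,
$$q_1-q_2=\mathbb E\big[(r(X)-1)(\varphi_X-q_2)\big].$$
Apply Cauchy–Schwarz to this identity, and then Jensen's inequality $1/q_2\le\mathbb E[1/\varphi_{X'}]$:
$$D_{\rm KL}(q_1\|q_2)\le\int\frac{(q_1-q_2)^2}{q_2}
\le(\lambda^2-1)^2\Big(\mathbb E\!\int\frac{\varphi_X^2}{q_2}-1\Big)
\le(\lambda^2-1)^2\Big(\mathbb E\!\int\frac{\varphi_X^2}{\varphi_{X'}}-1\Big).$$
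The last integral equals $e^{(X-X')^2}\le e^{D^2}$.

This bound holds for every history. By the chain rule, step $t$ contributes at most the bound times $\mathbb P_{F_1}(M\ge t)$. Summing over $t$ proves the lemma. ∎

### 4.2 Lower bounds for median estimation

**Theorem 2 (Main theorem).** *Let $\varepsilon\le w\le1/(24\max\{1,c_1\})$ and $\delta<1/4$. Every online algorithm that is $(\varepsilon,\delta)$-PAC for the median over $\mathcal F$ satisfies*
$$\sup_{F\in\mathcal F}\mathbb E_F[M]\ \ge\ \frac{\log(1/(4\delta))}{2^{21}c_1^2\,\varepsilon^2w^2}.$$

*Proof.* Put $a=4w$. For $s=\pm2\varepsilon$, define a step density with three pieces:

| Interval | $[-2a,-a)$ | $[-a,a]$ | $(a,2a]$ |
|---|---|---|---|
| Mass, spread uniformly | $\frac12-c_1(a+s)$ | $2c_1a$ | $\frac12-c_1(a-s)$ |

Since $0\le c_1(a\pm s)\le6c_1w\le\frac14$, the outer masses lie in $[\frac14,\frac12]$. On $[-a,a]$ the CDF is
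$$F(x)=\tfrac12+c_1(x-s).$$
So the median is $s$, and $F'=c_1$ and $F''=0$ within distance $w$ of it. The two distributions $F_1,F_2$ therefore belong to $\mathcal F$, and their medians are $4\varepsilon$ apart.

They agree on the middle piece. On each outer piece their masses are at least $\frac14$ and differ by $4c_1\varepsilon$. Thus Lemma 1 applies with $\lambda=1+16c_1\varepsilon\le2$ and $D=16w\le1$. Here $\lambda^2-1\le48c_1\varepsilon$ and $e^{D^2}-1\le2D^2=512w^2$. Together with (2), this gives
$$\log\frac1{4\delta}\le(48c_1\varepsilon)^2\cdot512w^2\cdot\mathbb E_{F_1}[M]\le2^{21}c_1^2\varepsilon^2w^2\,\mathbb E_{F_1}[M].\qquad∎$$

The window in [W] satisfies $w=O(\varepsilon^{1/2-\theta/2})$ for every $\theta>0$, which gives the following.

**Corollary 2.1.** *Under the assumption of [W], the $(\varepsilon,0.1)$-PAC sample complexity of median estimation is $\Omega(\varepsilon^{-3+\theta})$ for every $\theta>0$, for both online and offline algorithms. It is $\Omega(\varepsilon^{-3})$ if $w=O(\sqrt\varepsilon)$.*

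This implies Theorem 3 of [W] and also their offline lower bound for the median. For the $\alpha$-quantile and small $w$, replace the two halves in the outer masses by $\alpha$ and $1-\alpha$. For smooth instances, convolve both densities with an even smooth probability density supported on $[-\varepsilon,\varepsilon]$. Only the constants change.

### 4.3 The role of the density

Our instances have density at most $1/(8w)$. This grows as $\varepsilon\to0$, which Assumption 1 permits. No proof of the theorem can avoid such growth.

**Corollary 2.2.** *Let $w$ be as in Theorem 2, $v\ge\varepsilon$ and $B\ge24\max\{1,c_1\}$. Over the members of $\mathcal F$ with density at most $B$, the online sample complexity of median estimation is*
$$\tilde\Theta\big(\varepsilon^{-2}\min\{B,1/w\}^2\big).$$

*Proof.* For the lower bound, use the pair from Theorem 2 with $w$ replaced by $\max\{w,1/B\}$. For the upper bound, use Theorem 1 and the remark after it. ∎

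Thus the bound $\varepsilon^{-5/2+o(1)}$ holds only when densities as large as $\varepsilon^{-1/4+o(1)}$ are allowed. If $B$ or $w$ is a constant, the rate is $\tilde\Theta(\varepsilon^{-2})$. This has two consequences for [W].

First, the original proof of Theorem 3 has a gap, although the statement is true. Its two distributions have densities in $[\frac14,\frac34]$ on $[-1,1]$, so Theorem 1 distinguishes them with $\tilde O(\varepsilon^{-2})$ samples. The gap is in Appendix F.3 of [W], which treats the number of pulls of an arm as if it were fixed in advance. An online algorithm can reserve its long runs for the arms near the median, where the two distributions differ.

Second, the online upper bound $\tilde O(\varepsilon^{-2.5})$ does not hold over all of $\mathcal F$. The calculation in Appendix D.3 of [W] needs control of the density outside the window.

## 5 Conclusion

The online lower bound for the median follows from an information bound that holds at every pull. The argument raises the exponent from $5/2$ to the optimal value $3$. Under Assumption 1 alone, online sampling therefore does not improve the exponent, while for bounded densities it achieves exponent $2$. We have not tried to determine the logarithmic factors.

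## Appendix A. Proofs of upper bounds for the median

### A.1 Proof of Proposition 1

An arm average has CDF $F_m(x)=\mathbb E F(x-Z)$, where $Z\sim\mathcal N(0,1/m)$. Take $x=\eta\pm\varepsilon$ and expand $F$ to second order on the event $|Z|\le w/2$. The linear term vanishes by symmetry, so for the stated $m$,
$$|F_m(x)-F(x)|\le\frac{c_2}{2m}+2e^{-mw^2/8}\le\frac{c_1\varepsilon}2 .$$
Hence $F_m(\eta-\varepsilon)\le\frac12-\frac{c_1\varepsilon}2$ and $F_m(\eta+\varepsilon)\ge\frac12+\frac{c_1\varepsilon}2$. By Hoeffding's inequality, the sample median misses $[\eta-\varepsilon,\eta+\varepsilon]$ with probability at most $2e^{-nc_1^2\varepsilon^2/2}$. ∎

### A.2 Proof of Theorem 1

Let $b_r=2^{-r}$ and $\Lambda=\lceil2\log(2/\varepsilon^3)\rceil$. A *level-$r$ estimate* of an arm is the average of $4^r\Lambda$ fresh pulls. It is *accurate* if its error is at most $b_r$, which fails with probability at most $\varepsilon^3$.

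**Probe$(t,R)$.** Draw a new arm. For $r=0,\dots,R$, take a level-$r$ estimate $\hat X_r$ and do the following.

1. If $\hat X_r<t-b_r$, return $2^r$.
2. If $\hat X_r>t+b_r$, return $0$.
3. Otherwise toss a fair coin, and return $0$ on tails.

If the loop ends, return $0$.

**Lemma 2.** *Let $\varepsilon<\rho\le2$, $|t-\eta|\le\rho$ and $R=\lceil\log_2(8/\rho)\rceil$. The output $W$ and the number of pulls $N$ of the probe satisfy*
$$F(t-3b_R)-o(\varepsilon)\le\mathbb EW\le F(t)+o(\varepsilon),\qquad\mathbb EW^2=O(BL),\qquad\mathbb EN=O(BL^2).$$

*Proof.* Note that $\rho/16<b_R\le\rho/8$. Generate all $R+1$ estimates in advance. They are all accurate except with probability $(R+1)\varepsilon^3=o(\varepsilon)$. Let $\tau$ be the first $r$ with $|\hat X_r-t|>b_r$, or $R+1$ if there is none.

Round $r$ is executed exactly when $\tau\ge r$ and the first $r$ coins are heads. The weight $2^r$ cancels the probability of these heads, so
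$$\mathbb EW=\mathbb P(\tau\le R,\ \hat X_\tau<t).$$
When the estimates are accurate, this event implies $X<t$ and is implied by $X\le t-3b_R$. This proves the first claim.

When the estimates are accurate, $\tau\ge r\ge1$ also implies $|X-\eta|\le2b_{r-1}+\rho\le20b_r$. By (1), $\mathbb P(\tau\ge r)\le41Bb_r$ for $1\le r\le R$, and this is trivial for $r=0$. Both $\mathbb EW^2$ and $\mathbb EN/\Lambda$ are therefore at most
$$\sum_{r=0}^R4^r\,2^{-r}\,\mathbb P(\tau\ge r)\le41B(R+1).\qquad∎$$

The algorithm maintains a pair $(t,\rho)$ with $|t-\eta|\le\rho$.

*Initialization.* Let $\rho=2$, and let $t$ be the median of level-$0$ estimates of $\lceil3(c_1\varepsilon)^{-2}\rceil$ new arms. By Hoeffding's inequality, except with probability $2e^{-6}$, fewer than half of their means lie below $\eta-\varepsilon$ and fewer than half lie above $\eta+\varepsilon$. All the estimates are accurate with probability $1-O(\varepsilon)$. So $|t-\eta|\le2$ with probability at least $0.99$.

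*Iteration.* While $\rho>\varepsilon$, average $\lceil CBL^2\varepsilon^{-2}\rceil$ independent probes, with $R$ as in Lemma 2. If the average is at least $\frac12$, decrease $t$ by $\rho/4$. Otherwise increase $t$ by $\rho/4$. Then replace $\rho$ by $3\rho/4$. After $K=O(L)$ steps, output $t$.

For a large constant $C$, Chebyshev's inequality puts the average within $c_1\varepsilon/16$ of $\mathbb EW$, except with probability $0.02/K$. Suppose this happens.

- If the average is at least $\frac12$, then $F(t)>\frac12-c_1\varepsilon/8\ge F(\eta-\varepsilon/8)$. Hence $\eta\in[t-\rho,\,t+\rho/2]$.
- Otherwise $F(t-3b_R)<\frac12+c_1\varepsilon/8\le F(\eta+\varepsilon/8)$. Hence $\eta\in[t-\rho/2,\,t+\rho]$.

In both cases the update preserves $|t-\eta|\le\rho$.

By Lemma 2, the steps begun with this invariant intact cost $O(B^2\varepsilon^{-2}L^5)$ pulls in expectation. Abort the algorithm at $50$ times this bound. By Markov's inequality, the total failure probability is at most $0.01+0.02+0.02<0.1$. ∎

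## Appendix B. Results for the other functionals

This appendix proves the remaining rows of Table 1. The lower bounds are for algorithms with a fixed budget $T$.

Let $(X,X')$ be a coupling of $F_1$ and $F_2$, and couple the means of all arms independently in this way. Condition on these means. Convexity and the chain rule then give the two Wasserstein bounds of [W]:
$$D_{\rm KL}\le\tfrac T2\|X-X'\|_\infty^2\ \ \text{(online)},\qquad D_{\rm KL}\le\tfrac{nm}2\,\mathbb E(X-X')^2\ \ \text{(offline)}. \tag{3}$$
Since at most $T$ arms are pulled, we also have
$$D_{\rm TV}(p_{\pi,F_1},p_{\pi,F_2})\le T\,\mathbb P(X\ne X'). \tag{4}$$
If the functionals differ by more than $2\varepsilon$, a PAC algorithm needs both (2) and $D_{\rm TV}\ge0.8$.

### B.1 Mean

Assume the variance is bounded. By Chebyshev's inequality, it suffices to average one pull from each of $O(\varepsilon^{-2})$ arms. Shifting $F$ by $3\varepsilon$ in (3) gives the matching lower bound.

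### B.2 Maximum

Let $x^*$ be the maximum. Assume, as in [W], that $c_1t^\beta\le\mathbb P(X\ge x^*-t)\le c_2t^\beta$ for $t\le\varepsilon$, where $c_1<c_2$. For the online upper bound, assume the second inequality for all $t>0$. Appendix D.3 of [W] also uses such a global bound.

*Upper bounds.* Among $n=\lceil3c_1^{-1}(2/\varepsilon)^\beta\rceil$ arms, the best is within $\varepsilon/2$ of $x^*$ with probability at least $0.95$. Let $R=\lceil\log_2(2/\varepsilon)\rceil$. Enlarge $\Lambda$ by a constant factor so that all estimates below are accurate with probability $0.99$.

Offline, return the largest level-$R$ estimate. This costs $O(\varepsilon^{-2-\beta}L)$ pulls.

Online, use successive elimination. For $r=0,\dots,R$, take level-$r$ estimates of the surviving arms and drop those more than $2b_r$ below the largest. Return the largest final estimate. On the events above, the best arm survives, and every arm pulled in round $r\ge1$ is within $4b_{r-1}+\varepsilon/2\le10b_r$ of $x^*$. The expected cost on these events is $O(nL\sum_rb_r^{\beta-2})=\tilde O(\varepsilon^{-\max(\beta,2)})$. Markov's inequality turns this into a fixed budget.

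*Lower bounds.* Let $V\ge0$ have $\mathbb P(V\le t)=\min\{1,c_1t^\beta\}$, and put
$$\kappa=(c_1/c_2)^{1/\beta},\qquad V'=\max\{V-3\varepsilon,\kappa V\},\qquad X=-V,\qquad X'=-3\varepsilon-V'.$$
Both laws are admissible because $\kappa V\le V'\le V$, and their maxima differ by $3\varepsilon$. Moreover $|X-X'|\le3\varepsilon$. We have $X=X'$ unless $V<3\varepsilon/(1-\kappa)$, an event of probability $O(\varepsilon^\beta)$. Now (3) and (4) give $\Omega(\varepsilon^{-2-\beta})$ offline and $\Omega(\varepsilon^{-\max(\beta,2)})$ online.

### B.3 Trimmed mean

Fix $\alpha\in(0,\frac12)$. Assumption 4 of [W] bounds $\mathbb EX^2$ and keeps the $\alpha$- and $(1-\alpha)$-quantiles away from $0$ and $\infty$. It also requires $c_1\le F'\le c_3$ and $|F''|\le c_2$ in windows of orders $\varepsilon$ and $w\approx\sqrt\varepsilon$, respectively, around both quantiles. As in [W], the constants are taken to admit distributions near the uniform law $U$ on $[1,2]$.

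Put $\Phi_u(F)=\int_u^1F^{-1}(p)\,dp$ and $H_F(t)=\mathbb E(X-t)_+$. Then $g=(\Phi_\alpha-\Phi_{1-\alpha})/(1-2\alpha)$. We use the formula of Rockafellar and Uryasev (2000),
$$\Phi_u(F)=\min_t\{(1-u)t+H_F(t)\}. \tag{5}$$
It holds because $H_F(t)\ge\int_u^1(F^{-1}(p)-t)\,dp$, with equality at $t=F^{-1}(u)$. For the upper bounds it suffices to reach error $O(\varepsilon)$.

*Online upper bound.* The minimizers in (5) lie in a known bounded interval, and the objective is $1$-Lipschitz. So it is enough to estimate $H_F$ on a grid of $O(1/\varepsilon)$ points.

Let $R=\lceil\log_2(1/\varepsilon)\rceil$. Draw $J\in\{0,\dots,R\}$ with $\mathbb P(J\ge r)=4^{-r}$, and pull a new arm $4^J$ times. The expected cost is at most $R+1$. With $\bar Y_r$ the average of the first $4^r$ pulls, set
$$W_t=(\bar Y_0-t)_++\sum_{r=1}^J4^r\big[(\bar Y_r-t)_+-(\bar Y_{r-1}-t)_+\big].$$
The expectation telescopes to $\mathbb E(\bar Y_R-t)_+$, which is within $\varepsilon$ of $H_F(t)$. Since $\mathbb E(\bar Y_r-\bar Y_{r-1})^2=3\cdot4^{-r}$, each summand has $L^2$ norm at most $\sqrt3$. Thus $\mathbb EW_t^2=O(L^2)$.

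Take the median of $O(L)$ averages, each of $O(L^2\varepsilon^{-2})$ independent copies, using the same pulls for every $t$. By Chebyshev, Hoeffding and a union bound, it is within $\varepsilon$ of $\mathbb EW_t$ at every grid point with probability $0.99$. After truncation by Markov's inequality, the budget is $O(\varepsilon^{-2}L^4)$. This refutes the online lower bound for the trimmed mean in [W, Theorem 4].

*Online lower bound.* Shifting $U$ by $3\varepsilon$ in (3) gives $\Omega(\varepsilon^{-2})$.

*Offline upper bound.* Let $F_m$ be the law of $X+Z$ with $Z\sim\mathcal N(0,1/m)$. Let $u\in\{\alpha,1-\alpha\}$ and $q=F^{-1}(u)$. By Jensen's inequality, (5) and $\mathbb E[Z\,\mathbf 1\{X>q\}]=0$,
$$0\le\Phi_u(F_m)-\Phi_u(F)\le H_{F_m}(q)-H_F(q)\le\mathbb E\big[|Z|\,\mathbf 1\{|X-q|\le|Z|\}\big].$$
The density is bounded within $w$ of $q$. So the right side is at most $O(1/m)+\mathbb E[|Z|\mathbf 1\{|Z|>w\}]$, which is $O(\varepsilon)$ for some $m=O(\varepsilon^{-1}+w^{-2}L)$.

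Let $\hat F$ be the empirical CDF of $n$ arm averages. The Dvoretzky–Kiefer–Wolfowitz inequality states that $\mathbb P(\|\hat F-F_m\|_\infty>\varepsilon)\le2e^{-2n\varepsilon^2}$. So for some $n=O(\varepsilon^{-2})$, with probability $0.9$,
$$F_m^{-1}(p-\varepsilon)\le\hat F^{-1}(p)\le F_m^{-1}(p+\varepsilon)\quad\text{for all }p\in[\alpha,1-\alpha].$$
Integrating over $p$, and using the second moment to bound the quantiles, gives $|g(\hat F)-g(F_m)|=O(\varepsilon)$.

*Offline lower bound.* First compare $U$ with the density $1+C\varepsilon(2x-3)$ on $[1,2]$, where $C=6/(\alpha(1-\alpha))$. Each quantile of order in $[\alpha,1-\alpha]$ increases by at least $3\varepsilon$, and the divergence per arm is $O(\varepsilon^2)$. Hence $n=\Omega(\varepsilon^{-2})$.

To bound $m$ we match moments, as [W] do, but with a different perturbation. Fix $\theta\in(0,\frac14)$, and put $k=\lceil3/\theta\rceil$, $d=\varepsilon^{1/2-\theta}$ and $q=1+\alpha$. Take a smooth $\psi$ supported on $[-2,2]$ that equals $x^{k-2}/(k-2)!$ on $[-1,1]$. For a small constant $c>0$, define the CDF
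$$F_2(x)=U(x)+c\,d\,\psi^{(k-1)}\big((x-q)/d\big).$$
It equals $U$ within distance $d\ge w$ of both quantiles, so it is admissible. Since $H_F(t)=\int_t^\infty(1-F)$, formula (5) shows that $\Phi_{1-\alpha}$ is unchanged and that $\Phi_\alpha$ increases by $cd^2\psi^{(k-2)}(0)=cd^2>2\varepsilon$.

The two densities differ by $c\,\psi^{(k)}((x-q)/d)$. Convolve with $\mathcal N(0,1/m)$ and move the $k$ derivatives onto the Gaussian. This bounds the total variation distance between the laws of an arm average by $O((d\sqrt m)^k)$, and the average is a sufficient statistic.

If $m\le\varepsilon^{-1+4\theta}$, this distance is $O(\varepsilon^3)$, which forces $n=\Omega(\varepsilon^{-3})$. Otherwise $m>\varepsilon^{-1+4\theta}$ and $n=\Omega(\varepsilon^{-2})$. In both cases $nm=\Omega(\varepsilon^{-3+4\theta})$. ∎
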